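# ERROR AND CONDITIONING OF PRECONDITIONED LINEAR COMPLEMENTARITY PROBLEMS WITH M-MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplying the data $(A,f)$ of a linear complementarity problem by a preconditioner $P$ usually changes the solution. We ask how large the change is, and what can be gained by tolerating it. The matrix $A$ is a row diagonally dominant M-matrix with unit diagonal, and the maximum norm is used. For the generalized Gunawardena preconditioner with parameters in $[0,1]$, the change is at most $\max_i\alpha_i(-f_{i+1})_+$, whatever the order and the condition number of $A$. For a common parameter $\alpha$, a uniform bound exists exactly when $-1<\alpha\le1$, and we find the best constant. We then consider all real matrices $P$ that change the solution by at most $\varepsilon$ for every $f\ge-b$, where $b\ge0$ is given. We determine the least condition number of $PA$ up to an absolute factor, and construct a nonnegative preconditioner that is optimal within a factor of 14. For the model obstacle problem with mesh size $h$, loads bounded below by $-1$ and $0<\varepsilon\le1$, the optimum has order $1/(\varepsilon+h^2)$.

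2020 *Mathematics Subject Classification.* 65F08, 65F10, 65F35, 90C33.

*Key words and phrases.* linear complementarity problem, M-matrix, preconditioner, error bound, condition number, SSOR method.

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ and $f\in\mathbb R^n$. The linear complementarity problem LCP$(A,f)$ asks for a vector $x$ with

$$x\ge0,\qquad r=Ax-f\ge0,\qquad x^Tr=0. \tag{1.1}$$

When $A$ is an M-matrix, as in discrete obstacle problems and optimal stopping, there is exactly one solution $x^*$; see [2, 5]. We write $r^*=Ax^*-f$. Iterative solvers are surveyed in [13]. Among them are the projected methods of Ahn [1] and the SSOR methods of Dehghan and Hajarian [7].

Several authors accelerate these solvers with preconditioners designed for linear systems. For a matrix with unit diagonal, Kohno et al. [12] extended the preconditioner of Gunawardena et al. [10] to

$$P=I+S(\alpha),\qquad S(\alpha)_{i,i+1}=-\alpha_ia_{i,i+1}\quad(1\le i<n), \tag{1.2}$$

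where all other entries of $S(\alpha)$ vanish. Zhang [15] obtained two preconditioned SSOR (PSSOR) methods by applying the methods of [7] to

$$x\ge0,\qquad \tilde r=PAx-Pf\ge0,\qquad x^T\tilde r=0. \tag{1.3}$$

The equivalence of (1.1) and (1.3) in [15] rests on the hypothesis $f_{i+1}>0$. The more general preconditioner of Dai et al. [6] also relies on positive components of $f$. Edalatpanah [9] pointed out that the two problems need not be equivalent, and proposed a preconditioner that preserves the solution.

When equivalence fails, the PSSOR iterates may still converge, to a solution $\tilde x$ of (1.3). This suggests two questions, which we have not found in the literature.

*How far is $\tilde x$ from $x^*$? If an error $\varepsilon$ is acceptable, how well conditioned can $PA$ be made?*

For the first question, the closest tool is the perturbation bound of Chen and Xiang [4]. The vector $x^*$ solves LCP$(PA,Pf+(P-I)r^*)$, so for an M-matrix $PA$ their bound gives

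$$\|x^*-\tilde x\|_\infty\le\|(PA)^{-1}\|_\infty\,\|(P-I)r^*\|_\infty. \tag{1.4}$$

In this paper we answer both questions for row diagonally dominant M-matrices with unit diagonal. Every M-matrix takes this form after diagonal scaling. For (1.2) with $0\le\alpha_i\le1$, we replace (1.4) by a sharp bound that does not involve $A$ at all. On the model obstacle problem with bounded loads it is $O(h^2)$, while (1.4) gives only $O(1)$.

Our main result, Theorem 4.4, concerns the second question. Suppose that the preconditioner must serve every $f\ge-b$, where $b\ge0$ is given. Sign information such as that used in [6, 15] corresponds to zero components of $b$. We define a number $N=N(A,b,\varepsilon)$ by an explicit system of linear inequalities. Every real matrix $P$ with error at most $\varepsilon$ has $\kappa_\infty(PA)\ge N/2$, and an explicit nonnegative one has $\kappa_\infty(PA)\le6N+2$. For a fixed relaxation parameter $0<w<1$ and diagonally dominant $PA$, the same number governs the least possible worst-case number of PSSOR steps.

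The proofs use only matrix inequalities, but several ideas come from probability. For the nonnegative preconditioners below, (1.3) is an optimal stopping problem in which stopping is allowed only at certain random times. Such problems were studied for Poisson times by Dupuis and Wang [8], and for state-dependent rates by Hobson [11]. Lemma 3.1 is an algebraic form of the familiar device of stopping at the first allowed time after the optimal one. The vectors $\phi^i$ of Section 4 are analogues of the divisible sandpile odometer [14], and the equation in the proof of Lemma 4.1 is of stochastic shortest path type [3].

Section 2 collects notation and standard facts. Section 3 analyzes the error of (1.2), and Section 4 compares arbitrary preconditioners. Two examples are worked out in Section 5, and Section 6 contains concluding remarks.

## 2. Preliminaries

Inequalities, absolute values, minima and the positive part $x_+$ are taken componentwise. We write $e$ for the vector of ones and $e_i$ for the $i$th unit vector. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. We put $\kappa(M)=\|M\|\,\|M^{-1}\|$, with $\kappa(M)=\infty$ for singular $M$.

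A Z-matrix has nonpositive off-diagonal entries. An M-matrix is a nonsingular Z-matrix with nonnegative inverse. A matrix is an H-matrix if its comparison matrix is an M-matrix.

**Lemma 2.1** ([2]). *A Z-matrix $M$ is an M-matrix if and only if $Mv>0$ for some $v>0$. In that case $M$ and $M^{-1}$ have positive diagonals. Moreover, every principal submatrix of $M$, and every $M+\Lambda$ with $\Lambda\ge0$ diagonal, is an M-matrix.*

**Lemma 2.2** ([5]). *If $M$ is an H-matrix with positive diagonal, then LCP$(M,f)$ has a unique solution, and it depends continuously on $f$.*

We shall often use the following standard maximum principle.

**Lemma 2.3.** *Let $M$ be an M-matrix, and let $x$ solve LCP$(M,f)$.*

1. *If $(Mz)_j\le0$ whenever $z_j>0$, then $z\le0$.*
2. *If $y\ge0$ and $My\ge f$, then $x\le y$.*
3. *If $(My-f)_j\le0$ whenever $y_j>0$, then $y\le x$.*

*Proof.* Suppose that $K=\{j:z_j>0\}$ is nonempty. Then $M_{KK}z_K\le-M_{KK^c}z_{K^c}\le0$, so $z_K\le0$, a contradiction. For (2) and (3), apply (1) to $x-y$ and $y-x$. □

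Throughout the paper $n\ge2$, and we assume:

**(H)** $A=I-Q$ is an M-matrix, where $Q=(q_{ij})\ge0$ has zero diagonal and $Qe\le e$.

For a general M-matrix with diagonal part $D$, choose $v>0$ with $Av\ge0$ and put $V=\operatorname{diag}(v)$. Replacing $A,f,x$ by $V^{-1}D^{-1}AV$, $V^{-1}D^{-1}f$, $V^{-1}x$ gives (H). The norms below are then weighted norms in the original variables.

**Definition.** A matrix $P$ is *admissible* if $P\ge0$, its diagonal is positive, and $PA$ is a Z-matrix.

For admissible $P$ we have $PA(A^{-1}e)=Pe>0$, so $PA$ is an M-matrix. It is row diagonally dominant because $PAe\ge0$. Thus (1.3) has a unique solution $\tilde x$. Since $Pr^*\ge0$, Lemma 2.3(2) gives

$$\tilde x\le x^*. \tag{2.1}$$

**Definition.** Let $b\ge0$ and $\varepsilon>0$. An arbitrary matrix $P\in\mathbb R^{n\times n}$ is *$(b,\varepsilon)$-accurate* if, for every $f\ge-b$, problem (1.3) has at least one solution $\tilde x$ with $\|\tilde x-x^*\|\le\varepsilon$.

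We now recall the methods of [15]. Write $\tilde A=PA=\tilde D-\tilde L-\tilde U$, where $\tilde D$ is diagonal and $\tilde L,\tilde U$ are strictly lower and strictly upper triangular. Assume that $\tilde D$ has positive diagonal, and put

$$J=I-\tilde D^{-1}\tilde A,\qquad \omega=w(2-w).$$

**Method 2.4** (PSSOR I and II). *Take $J_1=\tilde D^{-1}\tilde U$ for PSSOR I and $J_1=\tilde D^{-1}\tilde L$ for PSSOR II. Starting from $z^0$, compute*

$$z^{k+1}=\Big(z^k+wJ_1(z^{k+1}-z^k)-\omega\tilde D^{-1}(\tilde Az^k-Pf)\Big)_+. \tag{2.2}$$

Since $J_1$ is strictly triangular, (2.2) determines $z^{k+1}$ uniquely. Set

$$B=I-wJ_1,\qquad C=(1-\omega)I+\omega J-wJ_1,\qquad T=B^{-1}C=I-\omega B^{-1}(I-J). \tag{2.3}$$

**Lemma 2.5** (cf. [1]). *If $P$ is admissible and $0<w\le1$, then $T\ge0$, $\rho(T)<1$ and $|z^k-\tilde x|\le T^k|z^0-\tilde x|$.*

*Proof.* As $w\le\omega\le1$, we have $B^{-1}\ge0$ and $C\ge0$. Hence $B-C$ is a regular splitting of the M-matrix $\omega(I-J)$, and $\rho(T)<1$ by [2]. The vector $\tilde x$ is a fixed point of (2.2), and the positive part is nonexpansive. Therefore $B|z^{k+1}-\tilde x|\le C|z^k-\tilde x|$. □

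## 3. Error analysis for the PSSOR methods

We bound $\tilde x$ from below by a truncation of $x^*$.

**Lemma 3.1.** *Let $b\ge0$, $f\ge-b$ and $\varepsilon\ge0$. Put*

$$\underline x=(x^*-\varepsilon e)_+,\qquad g=(\varepsilon e-x^*)_+,\qquad s=A\underline x-f.$$

*Then*

$$s\le b,\qquad\text{and}\qquad s_j\le(Ag)_j\ \text{ whenever }x^*_j>0. \tag{3.1}$$

*If $P$ is admissible and $(Ps)_j\le0$ whenever $x_j^*>\varepsilon$, then $0\le x^*-\tilde x\le\varepsilon e$.*

*Proof.* From $\underline x=x^*-\varepsilon e+g$ we get $s=r^*-\varepsilon Ae+Ag$. Complementarity and $Ae\ge0$ give the second part of (3.1). If $\underline x_j>0$, then $g_j=0$ and $s_j\le-(Qg)_j\le0$. If $\underline x_j=0$, then $s_j=-(Q\underline x)_j-f_j\le b_j$. This proves (3.1).

Under the last hypothesis, Lemma 2.3(3) applied to (1.3) yields $\underline x\le\tilde x$. Together with (2.1), this is the assertion. □

**Theorem 3.2.** *Assume (H), and let $P$ be given by (1.2) with $0\le\alpha_i\le1$. For every $f$, every starting vector and $0<w\le1$, both PSSOR methods converge to the unique solution $\tilde x$ of (1.3), and*

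$$0\le x^*-\tilde x\le\varepsilon e,\qquad\text{where }\varepsilon=\max_{1\le i<n}\alpha_i(-f_{i+1})_+.$$

*Proof.* Write $S=S(\alpha)$. Since $0\le S\le Q$ and $PA=I-(Q-S)-SQ$, the matrix $P$ is admissible. Convergence follows from Lemma 2.5.

Apply Lemma 3.1 with $b=(-f)_+$, and let $x_j^*>\varepsilon$. Then $s_j\le-(Qg)_j\le0$, which settles the case $j=n$. Let $j<n$ and $k=j+1$. If $x_k^*=0$, then $\alpha_js_k\le\alpha_jb_k\le\varepsilon=g_k$. If $x_k^*>0$, then $s_k\le(Ag)_k\le g_k$, and again $\alpha_js_k\le g_k$. Hence

$$(Ps)_j=s_j+\alpha_jq_{jk}s_k\le-(Qg)_j+q_{jk}g_k\le0.\qquad\square$$

If all $f_{i+1}\ge0$, then $\varepsilon=0$, and we recover the equivalence in [15, Theorem 3.1] for these parameters. The same proof applies to every $P=I+(\alpha_{jk}q_{jk})$ with $0\le\alpha_{jk}\le1$, and gives $\varepsilon=\max_{j,k}\alpha_{jk}(-f_k)_+$.

The parameters in (1.2) may be any real numbers. The next theorem shows that Theorem 3.2 is sharp, and that the range of a uniform bound is limited on both sides.

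**Theorem 3.3.** *Let $\alpha_1=\dots=\alpha_{n-1}=\alpha\in\mathbb R$ in (1.2). Let $c(\alpha)$ be the supremum of $\|\tilde x-x^*\|$ over all $n$, all $A$ satisfying (H), all $f\ge-e$ and all solutions $\tilde x$ of (1.3). Then*

$$c(\alpha)=\begin{cases}\alpha,&0\le\alpha\le1,\\[2pt] |\alpha|/(1-|\alpha|),&-1<\alpha<0,\\[2pt] \infty,&\text{otherwise.}\end{cases}$$

*Proof.* Let $0\le\alpha\le1$. Theorem 3.2 gives $c(\alpha)\le\alpha$. For $n=2$, $q_{12}=1$, $q_{21}=0$ and $f=(\alpha,-1)^T$, we have $x^*=(\alpha,0)^T$. Also $Pf=(0,-1)^T$, so $\tilde x=0$ and equality holds.

Next let $\alpha=-\beta$ with $0<\beta<1$, and put $c=\beta/(1-\beta)$. Let $\tilde x$ solve (1.3), and set $t=A\tilde x-f$. Since $Pt\ge0$ and $P^{-1}\ge0$, we have $t\ge0$. Thus $x^*\le\tilde x$ by Lemma 2.3(2).

If $\tilde x_j=0$, then $t_j\le1$. If $\tilde x_j>0$, then $t_j=\beta q_{j,j+1}t_{j+1}$, read as $t_n=0$ when $j=n$. Backward induction gives $t\le e$. Put $z=\tilde x-x^*-c(e-t)$. If $z_j>0$, then $\tilde x_j>0$, so $(Qt)_j\ge t_j/\beta$ and

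$$(Az)_j\le t_j+c\big(t_j-(Qt)_j\big)\le(1+c-c/\beta)\,t_j=0.$$

Lemma 2.3(1) gives $z\le0$. Therefore $c(\alpha)\le c$.

It remains to prove the lower bounds for $\alpha<0$ and $\alpha>1$. Take $n\ge3$ odd and $0<\delta<1$. Let the nonzero entries of $Q$ be

$$q_{12}=1,\qquad q_{j,j+1}=\delta,\quad q_{j1}=1-\delta\quad(1<j<n).$$

In the graph of $Q$ every index leads to $n$, and row $n$ is zero. Hence $\rho(Q)<1$ and (H) holds. Let $f=-e_n$, so that $x^*=0$. Define

$$\gamma_j=\sum_{l=n-j+1}^{n-1}(-\alpha)^l,\qquad \tilde x_j=\gamma_n-\delta^{n-j}\gamma_j\qquad(1\le j\le n),$$

where $\gamma_1=0$. In both parameter ranges $\gamma_n>0$, so $\tilde x\ge0$ for small $\delta$. Also $\tilde x_n=0$. The vector $t=A\tilde x-f$ satisfies

$$t_j=(-\alpha\delta)^{n-j}\quad(2\le j\le n),\qquad t_1=-\alpha t_2.$$

Thus $Pt=e_n$, and $\tilde x$ solves (1.3). It follows that $c(\alpha)\ge\tilde x_1=\gamma_n$. For $\alpha<0$ this equals $\sum_{l=1}^{n-1}|\alpha|^l$, and for $\alpha>1$ it equals $\alpha(\alpha^{n-1}-1)/(\alpha+1)$. Letting $n\to\infty$ completes the proof. □

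## 4. Comparison results

We now fix $b\ge0$ and $\varepsilon>0$, and compare all $(b,\varepsilon)$-accurate preconditioners.

For each index $i$, define vectors $\phi^i$ and $r^i$ by $\phi^i_i=\varepsilon$, $r^i_i=0$ and

$$\phi^i_j\ge0,\qquad r^i_j=(A\phi^i+b)_j\ge0,\qquad\phi_j^ir_j^i=0\qquad(j\ne i). \tag{4.1}$$

This is an LCP whose matrix is a principal submatrix of $A$. Its solution is therefore unique and continuous in $\varepsilon$. The vector $\varepsilon e$ satisfies the inequalities in (4.1), so $\phi^i\le\varepsilon e$ by Lemma 2.3(2). If $r_j^i>0$, then $r_j^i=b_j-(Q\phi^i)_j$, so $r^i\le b$. Put

$$\Lambda_i=\varepsilon^{-1}\operatorname{diag}(r^i),\qquad M_i=A+\Lambda_i,\qquad G_i=M_i^{-1}\ge0. \tag{4.2}$$

Note that $\Lambda_i\phi^i=0$.

**Lemma 4.1.** *The system of linear inequalities*

$$G_iAu\le e\qquad(i=1,\dots,n) \tag{4.3}$$

*has a greatest solution $u$, and $e\le u\le e+\varepsilon^{-1}A^{-1}b$. The vectors $y^i=G_iAu$ satisfy $0\le y^i\le e$. For each $j$ there is an index $\sigma(j)$ with $y_j^{\sigma(j)}=1$.*

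*Proof.* Put $H_i=I-G_iA=G_i\Lambda_i\ge0$. For any map $\tau$ of the index set into itself, let $H_\tau$ be the matrix whose $j$th row is the $j$th row of $H_{\tau(j)}$. Define $G_\tau$ in the same way. Then $I-H_\tau=G_\tau A$ and $G_\tau$ is admissible. Hence $I-H_\tau$ is an M-matrix.

The sequence $u^0=0$, $u^{k+1}=e+\min_iH_iu^k$ is nondecreasing. It is bounded, because $u^k\le e+H_\tau u^k$. Its limit $u\ge e$ satisfies

$$u=e+\min_iH_iu,$$

which says that $\max_iy^i=e$. So $u$ solves (4.3), and $\sigma$ exists. Any solution $u'$ of (4.3) satisfies $(I-H_\sigma)u'\le e=(I-H_\sigma)u$. Hence $u'\le u$.

By the definition of $y^i$,

$$Au=Ay^i+\Lambda_iy^i\qquad\text{for every }i. \tag{4.4}$$

Taking $i=\sigma(j)$ gives $(Au)_j\ge1-(Qy^i)_j\ge0$. Thus $Au\ge0$, and all $y^i$ are nonnegative. Finally, (4.4) gives $u=y^i+A^{-1}\Lambda_iy^i\le e+\varepsilon^{-1}A^{-1}b$. □

**Definition.** $N=N(A,b,\varepsilon)=\|u\|$, where $u$ is the greatest solution of (4.3).

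The next lemma shows that this one vector $u$ has a small image under every accurate preconditioned matrix.

**Lemma 4.2.** *Let $P\in\mathbb R^{n\times n}$ be $(b,\varepsilon)$-accurate. Put $\tilde A=PA$ and $\nu_i=\sum_j|\tilde a_{ij}|$. Then, for every $i$,*

$$|(Pr)_i|\le\varepsilon\nu_i\qquad\text{whenever }0\le r\le r^i, \tag{4.5}$$

*and*

$$|(\tilde Au)_i|\le2\nu_i. \tag{4.6}$$

*Proof.* Write $r=\Theta r^i$ with $\Theta$ diagonal and $0\le\Theta\le I$. Take $\varepsilon'>\varepsilon$, and let $\phi',r'$ be the vectors $\phi^i,r^i$ constructed with $\varepsilon'$ in place of $\varepsilon$. Set

$$f=A\phi'-\Theta r'.$$

For $j\ne i$ we have $f_j\ge(A\phi')_j-r'_j=-b_j$. Also $f_i=\varepsilon'-(Q\phi')_i\ge0$. Thus $f\ge-b$, and by construction $x^*=\phi'$.

Choose a solution $\tilde x$ of (1.3) with $\|\tilde x-\phi'\|\le\varepsilon$. Then $\tilde x_i\ge\varepsilon'-\varepsilon>0$, and complementarity gives

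$$0=(\tilde A\tilde x-Pf)_i=\big(\tilde A(\tilde x-\phi')\big)_i+(P\Theta r')_i.$$

Hence $|(P\Theta r')_i|\le\varepsilon\nu_i$. Letting $\varepsilon'\downarrow\varepsilon$ proves (4.5).

By (4.4), $\tilde Au=\tilde Ay^i+P\Lambda_iy^i$. Here $\|y^i\|\le1$ and $0\le\varepsilon\Lambda_iy^i\le r^i$. So the $i$th component of each summand has modulus at most $\nu_i$, and (4.6) follows. □

For $j\neq i$ we have $r^i_j\ge b_j-\varepsilon$, so (4.5) implies $|p_{ij}|(b_j-\varepsilon)\le\varepsilon\nu_i$. A matrix that preserves the solution exactly for all $f\ge-b$ must therefore have $p_{ij}b_j=0$ for $i\ne j$. In this sense, exact equivalence requires sign hypotheses such as those of [6, 15].

We turn to the construction of a preconditioner. Put

$$\theta^i=\frac{G_ie_i}{(G_i)_{ii}}\ge0,\qquad \hat G_i=(I-\theta^ie_i^T)G_i.$$

The $i$th row and column of $\hat G_i$ vanish, and $\hat G_iM_i=I-\theta^ie_i^T$. The remaining block of $\hat G_i$ is therefore the inverse of the corresponding principal submatrix of $M_i$. In particular, that block is nonnegative with positive diagonal. We also have

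$$\hat G_iA=I-\theta^ie_i^T-\hat G_i\Lambda_i,\qquad \hat G_iAu=y^i-y^i_i\,\theta^i. \tag{4.7}$$

Let $\mathcal I=\{j:y_j^j\ge2/3\}$, and define $P_*$ row by row:

$$e_j^TP_*=\begin{cases}e_j^TG_j,&j\in\mathcal I,\\[2pt] e_j^T\hat G_{\sigma(j)},&j\notin\mathcal I.\end{cases} \tag{4.8}$$

For $j\notin\mathcal I$ we have $\sigma(j)\ne j$. Hence $P_*\ge0$ has positive diagonal. From (4.7), the identity $G_jA=I-G_j\Lambda_j$ and $P_*Ae\ge0$, we obtain

$$P_*A=I-R,\qquad R\ge0,\qquad Re\le e. \tag{4.9}$$

Thus $P_*$ is admissible.

**Lemma 4.3.** *The matrix $P_*$ is $(b,\varepsilon)$-accurate.*

*Proof.* Fix $i$. The vector $\psi=\varepsilon e-\phi^i$ has $\psi_i=0$. For $j\ne i$,

$$(M_i\psi)_j=\varepsilon(Ae)_j-(A\phi^i)_j+r_j^i=\varepsilon(Ae)_j+b_j\ge b_j.$$

Consequently $\hat G_ib\le\psi\le\varepsilon e$.

Let $f\ge-b$, take $g$ and $s$ from Lemma 3.1, and put $z=\hat G_is$. Then $z_i=0$ and $(M_iz)_k=s_k$ for $k\ne i$. Since $s\le b$, we also have $z\le\varepsilon e$.

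Suppose that $z_k>g_k$. Then $k\ne i$. Moreover $g_k<\varepsilon$, so $x_k^*>0$. By (3.1),

$$\big(M_i(z-g)\big)_k=s_k-(Ag)_k-(\Lambda_ig)_k\le0.$$

Lemma 2.3(1) now gives

$$\hat G_is\le g\qquad\text{for every }i. \tag{4.10}$$

Let $x_j^*>\varepsilon$, so that $g_j=0$. If $j\notin\mathcal I$, then $(P_*s)_j\le0$ by (4.10). If $j\in\mathcal I$, take $z=\hat G_js$. By (4.10) and (3.1),

$$(M_jz)_j=-(Qz)_j\ge-(Qg)_j\ge s_j.$$

The other components of $M_jz$ equal those of $s$. Hence $G_js\le z$, and $(P_*s)_j\le z_j=0$. The assertion follows from Lemma 3.1. □

**Theorem 4.4.** *Assume (H), and let $b\ge0$ and $\varepsilon>0$.*

1. *Every $(b,\varepsilon)$-accurate matrix $P\in\mathbb R^{n\times n}$ satisfies $\kappa(PA)\ge N/2$.*
2. *The matrix $P_*$ in (4.8) is admissible and $(b,\varepsilon)$-accurate, and $\kappa(P_*A)\le6N+2$.*

*In particular, $\kappa(P_*A)\le14\,\kappa(PA)$ for every $(b,\varepsilon)$-accurate $P$.*

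*Proof.* For (1) we may assume that $\tilde A=PA$ is nonsingular. By (4.6),

$$N\le\|\tilde A^{-1}\|\,\|\tilde Au\|\le2\kappa(\tilde A).$$

For (2), only the bound on $\kappa$ remains. Let $\chi_j=0$ for $j\in\mathcal I$ and $\chi_j=1$ otherwise. We claim that

$$P_*Av\ge e,\qquad\text{where }v=3u+\chi. \tag{4.11}$$

If $j\in\mathcal I$, then $(P_*Av)_j=3y_j^j-(R\chi)_j\ge2-1=1$.

Let $j\notin\mathcal I$, and put $i=\sigma(j)$ and $\theta=\theta_j^i$. By (4.7) and (4.9), we have $0\le\theta\le R_{ji}\le1$ and

$$(P_*Av)_j=3(1-\theta y_i^i)+1-(R\chi)_j.$$

If $i\notin\mathcal I$, then $y_i^i<2/3$ and $(R\chi)_j\le1$, so the right side is at least $1$. If $i\in\mathcal I$, then $\chi_i=0$ and $(R\chi)_j\le1-\theta$. The right side is then at least $3(1-\theta)+\theta\ge1$. This proves (4.11).

Since $(P_*A)^{-1}\ge0$, it follows that $\|(P_*A)^{-1}\|\le\|v\|\le3N+1$. By (4.9), $\|P_*A\|\le2$, which proves (2). Finally, $6N+2\le12\kappa(PA)+2\le14\kappa(PA)$. □

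The number $N$ also controls the iteration counts. Suppose that $PA$ is an H-matrix with positive diagonal, so that $\tilde x$ is unique. For either PSSOR method, let $\operatorname{IT}(P)$ be the least $k$ such that

$$\|z^k-\tilde x\|\le\tfrac12\|z^0-\tilde x\|\qquad\text{for all }f\ge-b\text{ and all }z^0.$$

**Theorem 4.5.** *Assume (H), and let $0<w<1$. Let $P$ be $(b,\varepsilon)$-accurate, and suppose that $PA$ is a row diagonally dominant H-matrix with positive diagonal, as it is for every admissible $P$. Then, for both PSSOR methods,*

$$\operatorname{IT}(P)\ge\frac{(1-w)N}{8w(2-w)},\qquad\qquad \operatorname{IT}(P_*)\le\left\lceil\frac{6N+2}{w(2-w)}\right\rceil.$$

*Proof.* We use the notation (2.3). Diagonal dominance gives $|J|e\le e$. Since $w\le\omega\le1$,

$$|C|e=(1-\omega)e+\omega|J|e-w|J_1|e\le(I-w|J_1|)e.$$

Also $|B^{-1}|\le(I-w|J_1|)^{-1}$. Hence $\|T\|\le1$ and $\|B^{-1}\|\le1/(1-w)$.

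As $\nu_i\le2\tilde a_{ii}$, inequality (4.6) yields $\|(I-J)u\|\le4$. Thus $\|u-Tu\|\le4\omega/(1-w)$, and

$$\|T^ku\|\ge N-\frac{4k\omega}{1-w}.$$

Take $f=NAe\ge0$, for which $\tilde x=Ne$, and take $z^0=Ne+u$. The vectors $Ne+T^ku$ are nonnegative and satisfy (2.2) without the positive part. They are therefore the PSSOR iterates. Halving the error requires $4k\omega/(1-w)\ge N/2$, which is the first assertion.

For $P_*$ we have $T\ge0$, $Te\le e$, $B^{-1}\ge I$ and $\tilde D\le I$. So (4.11) gives $(I-T)v\ge\omega e$, and

$$v\ge v-T^kv\ge\omega\sum_{l=0}^{k-1}T^le\ge k\omega\,T^ke.$$

Hence $\|T^k\|\le(3N+1)/(k\omega)$. Lemma 2.5 gives the second assertion. □

## 5. Examples

In this section the preceding results are evaluated analytically for two families.

**Example 5.1.** Consider the interior nodes of the uniform mesh of size $h$ in $(0,1)^d$. Let $q_{jk}=1/(2d)$ for neighboring nodes and $q_{jk}=0$ otherwise. Then $A=-\eta\Delta_h$, where $\eta=h^2/(2d)$ and $\Delta_h$ is the discrete Dirichlet Laplacian. The obstacle problem $\min(x,-\Delta_hx-F)=0$ is (1.1) with $f=\eta F$. We allow all loads $F\ge-e$, so that $b=\eta e$.

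For (1.2) with $0\le\alpha_i\le1$, Theorem 3.2 gives

$$\|x^*-\tilde x\|\le\frac{h^2}{2d},$$

whatever the signs of $F$. By contrast, $\|(PA)^{-1}\|\ge\|A^{-1}\|/2$ has order at least $h^{-2}$, so the right side of (1.4) need not tend to zero.

We next estimate $N$. If $\Psi\ge0$ is a function of the first coordinate $t$ alone, its vector of nodal values satisfies

$$(A\Psi)_j\ge\frac{2\Psi(t_j)-\Psi(t_j-h)-\Psi(t_j+h)}{2d}. \tag{5.1}$$

Applying this to $t(1-t)/2$, and using that the least eigenvalue of $A$ is $1-\cos\pi h\le\pi^2h^2/2$, we find

$$\frac1{d\pi^2}\le\|A^{-1}b\|\le\frac18. \tag{5.2}$$

Fix $i$, and shift $t$ so that $t_i=0$. Put $a=\sqrt{2\varepsilon}$ and $\Phi(t)=\frac12(a-|t|)_+^2$. Then $\Phi(0)=\varepsilon$. The function $\Phi(t)-t^2/2$ is concave, so $A\Phi\ge-b$ by (5.1). Lemma 2.3(2), applied to (4.1), gives $\phi^i\le\Phi$.

Let $\ell$ be the least multiple of $h$ with $\ell\ge a+h$. If $|t_j|\ge\ell$, then $\phi^i$ vanishes at $j$ and at its neighbors, so $r_j^i=\eta$. Define

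$$\Psi(t)=\begin{cases}\ell^2-t^2/2,&|t|\le\ell,\\[2pt] \frac12(2\ell-|t|)_+^2,&|t|\ge\ell.\end{cases}$$

By (5.1), $(A\Psi)_j\ge\eta$ when $|t_j|<\ell$, and $(A\Psi)_j\ge-\eta$ at all other nodes. Hence $M_i(2\varepsilon e+\Psi)\ge b$. Since $\ell\le a+2h$,

$$G_ib\le(2\varepsilon+\ell^2)e\le(6\varepsilon+8h^2)e.$$

Thus $A^{-1}b/(6\varepsilon+8h^2)$ solves (4.3). Lemma 4.1 and (5.2) yield

$$\frac1{d\pi^2(6\varepsilon+8h^2)}\le N\le1+\frac1{8\varepsilon}.$$

By Theorem 4.4, every $(b,\varepsilon)$-accurate $P$ satisfies

$$\kappa(PA)\ge\frac1{16d\pi^2(\varepsilon+h^2)}.$$

In the other direction, $\kappa(P_*A)\le8+3/(4\varepsilon)$, while $P=I$ gives $\kappa(A)\le d/(2h^2)$. So for fixed $d$ and $0<\varepsilon\le1$, the least attainable condition number has exact order $1/(\varepsilon+h^2)$. In particular, a preconditioner with error $O(h^2)$ for all loads $F\ge-e$ cannot improve the order $h^{-2}$, even if it is dense and has entries of both signs.

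**Example 5.2.** In general $N$ can be much smaller than the bound $1+\|A^{-1}b\|/\varepsilon$ of Lemma 4.1. Let

$$A=\begin{pmatrix}1&-\mu\\-\mu&1\end{pmatrix},\qquad0<\mu<1,\qquad b=e,\qquad0<\varepsilon\le1.$$

Then $\phi^1=(\varepsilon,0)^T$ and $\Lambda_1=\operatorname{diag}(0,\lambda)$, where $\lambda=\varepsilon^{-1}-\mu$. Hence

$$G_1e=\frac1{1+\lambda-\mu^2}\begin{pmatrix}1+\lambda+\mu\\1+\mu\end{pmatrix}.$$

By symmetry $u=Ne$, and (4.3) gives

$$N=\frac1{1+\varepsilon}\left(\frac{1-\varepsilon}{1-\mu}+\varepsilon(2+\mu)\right).$$

As $\mu\to1$, the least attainable condition number tends to infinity for each fixed $\varepsilon<1$. At $\varepsilon=1$ we have $N<3/2$, although $\|A^{-1}b\|\to\infty$. At this tolerance the Gunawardena preconditioner, with $\alpha_1=1$, is accurate by Theorem 3.2. After its rows are scaled to unit diagonal, $PA$ has condition number $(1+\mu)^2<4$.

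## 6. Concluding remarks

Under (H), the PSSOR methods with $0\le\alpha_i\le1$ and $0<w\le1$ remain meaningful without a sign hypothesis on $f$. Their limit differs from the true solution by an explicit amount that does not depend on $A$. For arbitrary preconditioners serving all $f\ge-b$, the number $N(A,b,\varepsilon)$ describes, up to absolute constants, the best conditioning available at error $\varepsilon$.

The matrix $P_*$ is generally dense, and its construction involves $n$ auxiliary complementarity problems. It shows that the lower bound is attained up to a constant, and we do not claim that it reduces the work for a single problem. The lower bounds concern one preconditioner serving the whole class $f\ge-b$, so they do not apply to preconditioners updated during the iteration. Theorem 4.5 does not cover $w\ge1$. The optimal trade-off under a sparsity constraint on $P$ remains open.

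## References

[1] B. H. Ahn, *Solution of nonsymmetric linear complementarity problems by iterative methods*, J. Optim. Theory Appl. **33** (1981), 175–185.

[2] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, Academic Press, New York, 1979.

[3] D. P. Bertsekas and J. N. Tsitsiklis, *An analysis of stochastic shortest path problems*, Math. Oper. Res. **16** (1991), 580–595.

[4] X. Chen and S. Xiang, *Perturbation bounds of P-matrix linear complementarity problems*, SIAM J. Optim. **18** (2007), 1250–1265.

[5] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[6] P.-F. Dai, J.-C. Li, Y.-T. Li, and J. Bai, *A general preconditioner for linear complementarity problem with an M-matrix*, J. Comput. Appl. Math. **317** (2017), 100–112.

[7] M. Dehghan and M. Hajarian, *Convergence of SSOR methods for linear complementarity problems*, Oper. Res. Lett. **37** (2009), 219–223.

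[8] P. Dupuis and H. Wang, *Optimal stopping with random intervention times*, Adv. in Appl. Probab. **34** (2002), 141–157.

[9] S. A. Edalatpanah, *On the preconditioned projective iterative methods for the linear complementarity problems*, RAIRO Oper. Res. **54** (2020), 341–349.

[10] A. D. Gunawardena, S. K. Jain, and L. Snyder, *Modified iterative methods for consistent linear systems*, Linear Algebra Appl. **154/156** (1991), 123–143.

[11] D. Hobson, *The shape of the value function under Poisson optimal stopping*, arXiv:2003.03834, 2020.

[12] T. Kohno, H. Kotakemori, H. Niki, and M. Usui, *Improving the modified Gauss–Seidel method for Z-matrices*, Linear Algebra Appl. **267** (1997), 113–123.

[13] B. Kumar, A. K. S. Sengar, and Deepmala, *Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: a review*, arXiv:2611.23948, 2026.

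[14] L. Levine and Y. Peres, *Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile*, Potential Anal. **30** (2009), 1–27.

[15] D. Zhang, *Preconditioned SSOR methods for the linear complementarity problem with M-matrix*, Commun. Korean Math. Soc. **34** (2019), no. 2, 657–670.
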